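\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Rk}{\mathfrak R}
\newcommand{\Err}{\mathcal E}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\bw}{\leftarrow}
\newcommand{\pl}{\looparrowright}

\title{When to Aggregate?\\ A Short Proof of the Bias Criteria for Separate Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who receives $K$ noisy labels per instance can merge them or train on all of them. Wei, Zhu, Luo, Amid, Kumar and Liu attach a bias proxy to each choice and characterize when separation has the smaller one, for a generic loss, for backward correction and for peer loss. We give a short common proof of the three criteria, with their original thresholds. One application of McDiarmid's inequality replaces the nested concentration argument behind the proxies, and one identity gives all three comparisons. For a fixed training set our risk bounds are stronger than the original proxies. For the population risk, the accompanying claim that the separation proxies are always upper bounds is false. We give a counterexample and prove that claim in explicit parameter ranges.
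\end{abstract}

\section{Introduction}

A crowdsourced training set usually carries several labels for each instance, and they need not agree. The learner can aggregate them, for example by a vote, or keep them separate. Wei et al.~\cite{wei} compare the two treatments through \emph{bias proxies}, explicit expressions meant to bound the excess risk of the trained classifier. Their main theorem is a necessary and sufficient condition for separation to have the smaller proxy. It has one version for each of three training losses \cite[Theorems 3.4, 4.2 and 4.6]{wei}.

Most of the work lies in deriving the proxies. The derivation in \cite{wei}, the only one we know of, applies Hoeffding's inequality to each annotator, takes a union bound, applies Hoeffding's inequality again across annotators, and then passes to a Rademacher bound. A case-by-case expansion handles the distribution shift, and the peer-loss bound is adapted from a theorem of \cite{peer}. This note asks:
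\[
\textbf{How much of this argument do the criteria need?}
\]
Our answer has three parts.
\begin{itemize}
\item We prove all three criteria, for every number of annotators and every confidence level (Theorems~\ref{thm:ce}, \ref{thm:bw}, \ref{thm:pl}). The two Hoeffding steps and the union bound are removed, the distribution shift takes one line, and no result on noisy labels is assumed. Appendix~\ref{app:core} is the entire proof, risk bounds included.
\item The shorter argument halves the complexity term. With the training set held fixed, it also raises the gain from separation, the \emph{richness factor}, from order $K/\log^2K$ to $K$.
\item One auxiliary claim cannot be recovered in full. Read as bounds on the population risk of separation, \cite[Lemmas 3.3, 4.1 and 4.5]{wei} are false (Proposition~\ref{prop:false}). Proposition~\ref{prop:valid} gives ranges in which the proxies are valid bounds. The criteria compare the proxies themselves and need no such restriction.
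\end{itemize}

\subsection{Related Works}

\paragraph{Label separation vs label aggregation}
The proxies, the criteria and the split into distribution shift and estimation error are taken from \cite{wei}. Khetan et al.~\cite{khetan} bound the excess risk of a posterior-weighted loss by treating an instance together with all its labels as one observation. We use the same grouping for the population risk. Bucarelli et al.~\cite{buc} prove generalization bounds with noise rates estimated from annotator agreement. Cheng, Asi and Duchi~\cite{cad} show that voting can lose statistical efficiency, while Cheng and Duchi~\cite{cd} show that aggregation can restore consistency. These works study other quantities than the proxies of \cite{wei}.

\paragraph{Learning with noisy labels}
Backward correction, its unbiasedness and its Rademacher analysis for one label per instance are due to Natarajan et al.~\cite{nat}. Peer loss and its invariance under noise are due to Liu and Guo~\cite{peer}. Our concentration argument is the classical one by bounded differences, symmetrization and contraction \cite{bm,ssbd}. We add no new tool. The simplification comes from applying this argument once, to all the independent terms together.

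\section{Formulation}\label{sec:form}

Labels lie in $\{0,\dots,M-1\}$, and $\F$ is a class of real-valued predictors. The loss $\ell(t,y)$ takes values in an interval of length $B=\overline\ell-\underline\ell>0$ and is $L$-Lipschitz in the prediction $t$, with $L>0$. Predictions range over the values taken by members of $\F$. Put
\[
\omega:=\sup_{t,t',y}|\ell(t,y)-\ell(t',y)|\le B .
\]
Throughout, $N\ge2$, $0<\delta<1$ and logarithms are natural. As usual, minimizers are assumed to exist and suprema to be measurable.

We treat two models of the clean sample $(x_n,y_n)_{n\le N}$ at once.
\begin{itemize}
\item \emph{Random design}, the model of \cite{wei}: the pairs are i.i.d.\ from a distribution $\D$.
\item \emph{Fixed design}: the pairs are deterministic, and $\D$ is their empirical distribution.
\end{itemize}
In both, $p_j:=\PP_\D(Y=j)$ and $R(f):=\E_\D\,\ell(f(X),Y)$. With independent uniform signs $\sigma_n$, the Rademacher complexity is $\Rk(\F):=\E\sup_{f\in\F}\frac1N\sum_n\sigma_nf(x_n)$, which we assume finite.

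\subsection{Label Separation}
Instance $n$ receives $K^\circ:=K$ labels $\tilde y^\circ_{n,1},\dots,\tilde y^\circ_{n,K}$. Given the clean sample, all $NK$ labels are independent, and $\tilde y^\circ_{n,k}=j$ with probability $T^\circ_{y_n,j}$.

\subsection{Label Aggregation}
A fixed rule, such as majority vote, turns the $K$ labels of instance $n$ into one label $\tilde y^\bullet_{n,1}$. We write $T^\bullet$ for its transition matrix and set $K^\bullet:=1$.

For either treatment $u\in\{\circ,\bullet\}$, the noise rate is $\varepsilon^u:=\sum_jp_j(1-T^u_{j,j})$. When $M=2$ it equals $\rho^u_0p_0+\rho^u_1p_1$, where $\rho^u_j:=T^u_{j,1-j}$. Training with a loss $\psi$ returns a minimizer $\hat f^u_\psi\in\F$ of
\[
\hat Q^u_\psi(f):=\frac1{NK^u}\sum_{n=1}^N\sum_{k=1}^{K^u}\psi\bigl(f(x_n),\tilde y^u_{n,k}\bigr),
\qquad\text{whose mean is}\quad Q^u_\psi(f):=\E\,\hat Q^u_\psi(f).
\]
This objective is an average of $m^u$ independent terms, where
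\[
m^u:=\begin{cases}N&\text{in random design (one term per instance)},\\ NK^u&\text{in fixed design (one term per label)}.\end{cases}
\]

\section{Bias Analysis w.r.t.\ $\ell$-Loss}\label{sec:ce}

\begin{definition}[Bias]
Let $f^*$ minimize $R$ over $\F$. The bias of $f$ is $\Bias(f):=R(f)-R(f^*)$.
\end{definition}

Two lemmas control the bias. We state the second for a general training loss, so that it also serves in Section~\ref{sec:robust}.

\begin{lemma}[Distribution shift]\label{lem:shift}
Every $f\in\F$ satisfies $|R(f)-Q^u_\ell(f)|\le B\varepsilon^u$.
\end{lemma}

\begin{lemma}[Estimation error]\label{lem:est}
Suppose that $|\psi(t,y)-\psi(t',y)|\le c\min\{L|t-t'|,\omega\}$ for all $t,t',y$. With probability at least $1-\delta$,
\[
Q^u_\psi(\hat f^u_\psi)-Q^u_\psi(f^*)\le c\,\Err^u,
\qquad\text{where}\quad
\Err^u:=2L\,\Rk(\F)+\omega\sqrt{\frac{2\log(1/\delta)}{m^u}} .
\]
\end{lemma}

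Apply Lemma~\ref{lem:shift} to $\hat f^u_\ell$ and $f^*$, and Lemma~\ref{lem:est} with $c=1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:ce}
\Bias(\hat f^u_\ell)\le 2B\varepsilon^u+\Err^u .
\end{equation}

The proxies of \cite{wei} have $4Lr+\tau/\sqrt{\eta^u}$ in the place of $\Err^u$. Here $r$ is $\Rk(\F)$ or an upper bound on it, and
\[
\tau:=B\sqrt{\frac{2\log(1/\delta)}N},\qquad
\eta^\bullet:=1,\qquad
\eta^\circ:=\max\Bigl\{1,\frac{K\log(1/\delta)}{2\log^2((K+1)/\delta)}\Bigr\}.
\]
Section~\ref{sec:cond} compares the two expressions. Write $\theta:=(\eta^\circ)^{-1/2}$. The proxy for $\ell$ is
\[
\Delta^u:=2B\varepsilon^u+4Lr+\tau/\sqrt{\eta^u}.
\]

\begin{theorem}[{\cite[Theorem 3.4]{wei}}]\label{thm:ce}
Let $\alpha_K:=\varepsilon^\circ-\varepsilon^\bullet$ and $\gamma:=\sqrt{\log(1/\delta)/(2N)}$. Then $\Delta^\circ\le\Delta^\bullet$ if and only if
\[
\alpha_K\le\gamma\,(1-\theta).
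\]
\end{theorem}

Dividing by $1-\theta$ gives the form printed in \cite{wei}. We clear the denominator so as to include $\theta=1$. Nothing in this section assumes $M=2$, so the multi-class extension \cite[Corollary 3.7]{wei} is included. This theorem and the next two also hold with both inequalities strict, and with any other richness factor $\eta^\circ\ge1$.

\section{Bias Analyses with Robust Treatments}\label{sec:robust}

For the robust losses let $M=2$ and $s^u:=1-\rho^u_0-\rho^u_1>0$. The thresholds in \cite{wei} concern $\{0,1\}$-valued classes of VC dimension $d\ge1$, and are computed there with the complexity bound
\[
r=r_d:=\sqrt{2d\log(N)/N}.
\]
We state the two criteria for this choice. Their proof also gives the exact threshold for every other $r>0$. The two lemmas hold for any class $\F$.

\subsection{Backward Loss Correction}

The corrected loss \cite{nat} and its scale factor are
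\[
\ell_\bw(t,j):=\frac{(1-\rho^u_{1-j})\,\ell(t,j)-\rho^u_j\,\ell(t,1-j)}{s^u},
\qquad
c^u_\bw:=\frac{1+|\rho^u_0-\rho^u_1|}{s^u}.
\]

\begin{lemma}\label{lem:bw}
With probability at least $1-\delta$, $\Bias(\hat f^u_{\ell_\bw})\le c^u_\bw\,\Err^u$.
\end{lemma}

The corresponding proxy is $\Delta^u_\bw:=c^u_\bw\,(4Lr+\tau/\sqrt{\eta^u})$.

\begin{theorem}[{\cite[Theorem 4.2]{wei}}]\label{thm:bw}
Let $r=r_d$, $\alpha_K:=1-c^\bullet_\bw/c^\circ_\bw$ and
$\gamma:=\bigl(1+\frac{4L}B\sqrt{d\log N/\log(1/\delta)}\bigr)^{-1}$.
Then $\Delta^\circ_\bw\le\Delta^\bullet_\bw$ if and only if
\[
\alpha_K\le\gamma\,(1-\theta).
\]
\end{theorem}

\subsection{Peer Loss Functions}

Peer loss \cite{peer} subtracts the loss on mismatched pairs $(x'_n,y'_n)$. In random design we take these to be fresh i.i.d.\ draws from the product of the marginals of $\D$. In fixed design they are deterministic, and the $x'_n$ are a permutation of the $x_n$. Each $y'_n$ has its own independent annotations, generated and treated as in Section~\ref{sec:form}. The classifier $\hat f^u_\pl$ minimizes
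\[
\hat Q^u_\pl(f):=\frac1{NK^u}\sum_{n,k}\Bigl[\ell\bigl(f(x_n),\tilde y^u_{n,k}\bigr)-\ell\bigl(f(x'_n),\tilde y'^{\,u}_{n,k}\bigr)\Bigr].
\]
The clean peer risk is $R_\pl(f):=R(f)-\frac1N\sum_n\E\,\ell(f(x'_n),y'_n)$, and $\Bias_\pl(f):=R_\pl(f)-R_\pl(f^*)$.

\begin{lemma}\label{lem:pl}
With probability at least $1-\delta$, $\Bias_\pl(\hat f^u_\pl)\le2\,\Err^u/s^u$.
\end{lemma}

We have $\Bias_\pl=\Bias$ whenever the subtracted mean does not depend on $f$. In random design this holds for the 0-1 loss with equal priors, the setting of \cite[Theorem 2]{peer}.\footnote{Some such condition is needed, although \cite[Lemma 4.5]{wei} states none. Let $p_1=0.9$, let $X$ be $Y$ flipped with probability $0.2$, and let $\F$ consist of the constant $1$ and the identity. Their 0-1 risks are $0.1$ and $0.2$, but their peer risks are $0$ and $-0.108$.} The proxy is
\[
\Delta^u_\pl:=\frac{8Lr+\tau_\pl/\sqrt{\eta^u}}{s^u},
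\qquad
\tau_\pl:=2(1+2B)\sqrt{\frac{2\log(4/\delta)}N}.
\]

\begin{theorem}[{\cite[Theorem 4.6]{wei}}]\label{thm:pl}
Let $r=r_d$, $\alpha_K:=1-s^\circ/s^\bullet$ and
$\gamma:=\frac{1+2B}{2L}\sqrt{\log(4/\delta)/(4d\log N)}$.
Then $\Delta^\circ_\pl\le\Delta^\bullet_\pl$ if and only if
\[
\alpha_K\le\gamma\,(s^\circ/s^\bullet-\theta).
\]
\end{theorem}

The quotient form in \cite{wei} results from dividing by $s^\circ/s^\bullet-\theta$, which requires this number to be positive. Our $\tau_\pl$ is the constant used in the proof of \cite[Theorem 4.6]{wei}. The statement of \cite[Lemma 4.5]{wei} has half of it. With that choice $\gamma$ is halved, and everything else in this note is unchanged.

\subsection{Analysis of the Theoretical Conditions}\label{sec:cond}

The three criteria hold for all parameter values. We now ask when the proxies that they compare are upper bounds.

\begin{proposition}[Validity of the proxies]\label{prop:valid}
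Each of $\Delta^u$, $\Delta^u_\bw$, $\Delta^u_\pl$ bounds the bias of its classifier ($\Bias_\pl$ for peer loss) with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}
\item[(i)] fixed design, for all $K$ and $\delta$, even if $\eta^\circ$ is raised to $K$;
\item[(ii)] random design with $\eta^u=1$, which covers aggregation for all $K$ and separation for $K\le26$;
\item[(iii)] random design with a $\{0,1\}$-valued class of VC dimension $d\ge1$, $r=r_d$ and $\delta\ge N^{-4d}$, for all $K$.
\end{enumerate}
\end{proposition}

Case (iii) is the setting of Theorems~\ref{thm:bw} and~\ref{thm:pl}, with one restriction on $\delta$. Some restriction is unavoidable.

\begin{proposition}[Failure for the population risk]\label{prop:false}
Fix any symmetric noise rate $\rho^\circ_0=\rho^\circ_1=\rho\in[0,1/2)$. There are a random design with equal priors and 0-1 loss, a class of two classifiers, and values $N,\delta$ with the following property. For all large $K$ and each of the three training losses, the bias under separation exceeds its proxy with probability greater than $\delta$. This holds for both $r=\Rk(\F)$ and $r=r_d$.
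\end{proposition}

\paragraph{Meaning of the bias proxies}
The gap in \cite{wei} is at the second use of Hoeffding's inequality. The $K$ per-annotator risks are independent only after conditioning on the sample. Their conditional mean is then the risk on that sample, whereas the argument centers them at the population risk. Case (i) is the statement that this conditioning supports.

For $\ell$ and $\ell_\bw$, case (i) also says something about a random sample $S$ with clean empirical risk $R_S$. The population bias of any classifier exceeds its fixed-design bias on $S$ by at most $2\sup_f|R(f)-R_S(f)|$. This extra term involves no annotation and is the same for both treatments. So the fixed-design criteria compare valid bounds on the part of the error that annotation can affect. As in \cite{wei}, ordering two bounds does not order the actual risks.

\section{Conclusions}

The three bias criteria of Wei et al.\ and the risk bounds behind them need only one concentration argument and one comparison identity. The richness factor counts independent terms per instance: separation has $K$ of them on a fixed training set and one on a random one. We have not treated the variance statements or the experiments of \cite{wei}, on which the bias criteria do not depend.

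\begin{thebibliography}{10}
\bibitem{bm} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482, 2002.
\bibitem{buc} M.~S. Bucarelli, L.~Cassano, F.~Siciliano, A.~Mantrach, and F.~Silvestri. Leveraging inter-rater agreement for classification in the presence of noisy labels. In \emph{CVPR}, 2023.
\bibitem{cad} C.~Cheng, H.~Asi, and J.~Duchi. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041, 2022.
\bibitem{cd} C.~Cheng and J.~Duchi. Some robustness properties of label cleaning. arXiv:2509.11379, 2025.
\bibitem{khetan} A.~Khetan, Z.~C. Lipton, and A.~Anandkumar. Learning from noisy singly-labeled data. In \emph{ICLR}, 2018. arXiv:1712.04577.
\bibitem{peer} Y.~Liu and H.~Guo. Peer loss functions: Learning from noisy labels without knowing noise rates. In \emph{ICML}, 2020. arXiv:1910.03231.
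\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\bibitem{nat} N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy labels. In \emph{Advances in Neural Information Processing Systems}, pages 1196--1204, 2013.
\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.
\bibitem{wei} J.~Wei, Z.~Zhu, T.~Luo, E.~Amid, A.~Kumar, and Y.~Liu. To aggregate or not? Learning with separate noisy labels. arXiv:2206.07181, 2022. Statement numbers refer to the arXiv text.
\end{thebibliography}

\appendix

\section{Full Proofs of Core Theorems}\label{app:core}

We use two textbook facts, and drop the index $u$ when only one treatment is involved.
\begin{itemize}
\item \emph{McDiarmid's inequality} \cite{mcd}. If a function $\Phi$ of $m$ independent variables changes by at most $a$ when any one of them is replaced, then $\Phi\le\E\Phi+a\sqrt{m\log(1/\delta)/2}$ with probability at least $1-\delta$.
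\item \emph{Contraction} \cite[Lemma 26.9]{ssbd}. If $V\subset\mathbb R^m$ and $\phi_1,\dots,\phi_m$ are $\lambda$-Lipschitz, then
$\E\sup_{v\in V}\sum_i\sigma_i\phi_i(v_i)\le\lambda\,\E\sup_{v\in V}\sum_i\sigma_iv_i$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:shift}}
Take expectations in $|\ell(f(x_n),y_n)-\ell(f(x_n),\tilde y_{n,k})|\le B\,\mathbf 1\{\tilde y_{n,k}\ne y_n\}$ and average over $n,k$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}
Write $\hat Q_\psi=\frac1m\sum_{i=1}^mg_i$ with independent $g_i$. In random design $g_i$ is the average loss over the labels of one instance, and in fixed design it is the loss on one label. Either way, $g_i(f)$ is a $cL$-Lipschitz function of a single prediction $f(x_{n(i)})$, and $|g_i(f)-g_i(f^*)|\le c\omega$.

Put $Z:=Q_\psi-\hat Q_\psi$ and $\Phi:=\sup_f\,[Z(f)-Z(f^*)]$. Replacing one $g_i$ changes $\Phi$ by at most $2c\omega/m$. The inequality $\hat Q_\psi(\hat f_\psi)\le\hat Q_\psi(f^*)$ and McDiarmid's inequality give, with probability at least $1-\delta$,
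\begin{equation}\label{eq:mcd}
Q_\psi(\hat f_\psi)-Q_\psi(f^*)\le\Phi\le\E\Phi+c\omega\sqrt{2\log(1/\delta)/m}.
\end{equation}
Since $\E Z(f^*)=0$, we have $\E\Phi=\E\sup_fZ(f)$. Let $(g'_i)$ be an independent copy of $(g_i)$. By Jensen's inequality, the symmetry of $g'_i-g_i$, and contraction applied given the data,
\begin{equation}\label{eq:sym}
\begin{aligned}
\E\sup_fZ(f)&\le\frac1m\,\E\sup_f\sum_i\bigl(g'_i(f)-g_i(f)\bigr)
\le\frac2m\,\E\sup_f\sum_i\sigma_ig_i(f)\\
&\le\frac{2cL}m\,\E\sup_f\sum_i\sigma_if(x_{n(i)})\le2cL\,\Rk(\F).
\end{aligned}
\end{equation}
For the last step, split the sum into $m/N$ sums that each contain every instance once. Each has expected supremum $N\,\Rk(\F)$. \qed

\subsection{Proof of Lemmas~\ref{lem:bw} and~\ref{lem:pl}}
Let $w(t):=\rho_1\ell(t,0)+\rho_0\ell(t,1)$. Checking $y=0$ and $y=1$ gives
\begin{equation}\label{eq:affine}
\E[\ell(t,\tilde y)\mid y]=s\,\ell(t,y)+w(t).
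\end{equation}
Both robust losses remove the offset $w$.

\paragraph{Backward correction}
By definition $\ell_\bw(t,j)=(\ell(t,j)-w(t))/s$, so $Q_{\ell_\bw}=R$ by \eqref{eq:affine}. The two coefficients of $\ell$ in $\ell_\bw(t,j)$ have absolute values summing to $(1-\rho_{1-j}+\rho_j)/s\le c_\bw$. Apply Lemma~\ref{lem:est} with $c=c_\bw$.

\paragraph{Peer loss}
The sums $\sum_nw(f(x_n))$ and $\sum_nw(f(x'_n))$ have the same mean, so $\E\,\hat Q_\pl=sR_\pl$ by \eqref{eq:affine}. The objective is the sum of two objectives covered by Lemma~\ref{lem:est} with $c=1$: one with $\psi=\ell$ on the $x_n$, and one with $\psi=-\ell$ on the $x'_n$. Adding them term by term, we get \eqref{eq:mcd} with $c=2$. The two samples have the same Rademacher complexity, so \eqref{eq:sym} applied to each gives $\E\Phi\le4L\,\Rk(\F)$. Hence $s\,\Bias_\pl(\hat f_\pl)\le2\Err$. \qed

\subsection{Proof of Theorems~\ref{thm:ce}, \ref{thm:bw} and~\ref{thm:pl}}
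Every proxy has the form $e^u+c^u(a+b/\sqrt{\eta^u})$ with $c^u>0$. With $\beta:=c^\bullet/c^\circ$, the separation proxy minus the aggregation proxy equals
\begin{equation}\label{eq:diff}
e^\circ-e^\bullet+c^\circ\bigl[(1-\beta)\,a-(\beta-\theta)\,b\bigr].
\end{equation}
For $\ell$ we have $\beta=1$, and for the robust losses $\beta=1-\alpha_K$. Substitution gives
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cccc|c|l}
\text{loss}&e^u&c^u&a&b&\gamma&\text{value of \eqref{eq:diff}}\\\hline
\ell&2B\varepsilon^u&1&4Lr&\tau&b/(2B)&2B\,[\alpha_K-\gamma(1-\theta)]\\
\text{backward}&0&c^u_\bw&4Lr&\tau&b/(a+b)&c^\circ(a+b)\,[\alpha_K-\gamma(1-\theta)]\\
\text{peer}&0&1/s^u&8Lr&\tau_\pl&b/a&c^\circ a\,[\alpha_K-\gamma(\beta-\theta)]
\end{array}
\]
The factors in front of the brackets are positive. With $r=r_d$ in the last two rows, the values of $\gamma$ are those in the theorems. \qed

\section{Proofs of Additional Results}

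We first check that $\Rk(\F)\le r_d$ for a $\{0,1\}$-valued class of VC dimension $d$. By Sauer's lemma \cite[Lemma 6.10]{ssbd}, it has at most $\sum_{i\le d}\binom Ni\le(N+1)^d\le N^{2d}$ prediction vectors on $N$ points. Massart's lemma \cite[Lemma 26.8]{ssbd} gives $\E\max_{v\in V}\sum_n\sigma_nv_n\le\max_{v\in V}\|v\|_2\sqrt{2\log|V|}$ for finite $V\subset\mathbb R^N$. Subtracting $1/2$ from every coordinate preserves the left side and makes every norm $\sqrt N/2$. Thus $\Rk(\F)\le\sqrt{d\log(N)/N}\le r_d$.

\subsection{Proof of Proposition~\ref{prop:valid}}
By \eqref{eq:ce}, Lemmas~\ref{lem:bw} and~\ref{lem:pl}, and $2\tau\le\tau_\pl/2$, it suffices to show that
\[
\Err^u\le4Lr+\tau/\sqrt{\eta^u}.
\]
This holds whenever $m^u\ge\eta^uN$. From $\log^2((K+1)/\delta)\ge4\log(K+1)\log(1/\delta)$ we get
\[
\eta^\circ\le\max\Bigl\{1,\frac K{8\log(K+1)}\Bigr\}\le K.
\]
The fraction increases with $K$, and $26<8\log27$. This proves (i) and (ii). In case (iii) predictions differ by at most $1$, so $\omega\le L$. Also $\log(1/\delta)\le4d\log N$. Each of the two terms of $\Err^u$ is therefore at most $2Lr_d$. \qed

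\subsection{Proof of Proposition~\ref{prop:false}}
Let $s=1-2\rho$ and fix $0<q<1/2-\rho$. Let $Y$ be a fair bit, let $A$ be an independent bit with $\PP(A=1)=q$, and put $X=(Y,A)$. Take $h(X)=Y\oplus A$ and $\F=\{h,1-h\}$. Then $d=L=B=1$, $f^*=h$, and $\Bias(1-h)=1-2q>2\rho$.

For fixed $N$ and $\delta$, we have $\eta^\circ\to\infty$ as $K\to\infty$. The three separation proxies therefore tend to $2\rho+4r$, $4r/s$ and $8r/s$. Since $r\le\sqrt{2\log(N)/N}$, we can fix $N$ so that all three limits are below $1-2q$, whatever $\delta$ is.

Consider the event that $x_n=(0,1)$, $x'_n=(0,0)$ and $y'_n=0$ for all $n$. Its probability $\pi>0$ does not depend on $K$. On this event $h$ is wrong on every clean training pair and right on every clean peer pair. By the law of large numbers as $K\to\infty$, the training objective at $h$ minus that at $1-h$ tends to $s$, $1$ and $2s$ for the three losses. So the learner returns $1-h$ with conditional probability tending to one. Taking $\delta=\pi/2$ completes the proof. \qed

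\paragraph{An ordinary confidence level}
With $r=\Rk(\F)$, the failure already occurs at $\delta=0.01$. In the same example take $\rho=0$, $q=1/2-1.1/\sqrt N$ and $K=10^5$, so that $\eta^\circ>880$. Here $\Rk(\F)=\frac1{2N}\E|\sum_n\sigma_n|\le1/(2\sqrt N)$, and hence
\[
\Delta^\circ=\Delta^\circ_\bw<2.11/\sqrt N<2.2/\sqrt N=\Bias(1-h).
\]
The learner returns $1-h$ whenever more than half of the instances have $A=1$. By the central limit theorem, as $N\to\infty$ the probability of this tends to the standard normal tail at $2.2$, which exceeds $0.013$.

\end{document}
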